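# LOCALIZATION OF KRYLOV PROJECTORS FOR NORMAL MATRICES AND FAST APPROXIMATE SOLUTION OF THE COMPLEX MIN-MAX PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a normal matrix, the convergence bounds for GMRES and for Arnoldi's method rest on a polynomial min-max problem on the spectrum, whose dual maximizes a least squares error over the weights. We show that least squares and uniform approximation by polynomials are closely related wherever the eigenvalues lie. Take a normal matrix with distinct eigenvalues, write the orthogonal projector onto an $m$-dimensional Krylov subspace in the eigenbasis, and replace its entries by their moduli. We prove that the resulting matrix has norm at most an absolute constant times $\ln(2m)$, and that this order is sharp. It follows that on every compact planar set a single discrete least squares operator approximates all continuous functions within a logarithmic factor of the best uniform error.

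We then give a randomized algorithm that solves the min-max problem and its dual on any $N$ distinct complex points, in any degree, within a factor $1+\varepsilon$, where $1/N\le\varepsilon\le1$. It uses $N^{1+o(1)}\varepsilon^{-2}$ operations, independently of the points and the data. Operations are counted in exact arithmetic, and no claim is made about rounding errors.

**Key words.** Krylov subspaces, normal matrices, complex Chebyshev approximation, weighted least squares, projection constants, arithmetic complexity.

## 1. Introduction.

Let $A=U\Lambda U^H$ be a normal matrix, with $U$ unitary, $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_N)$ and distinct $\lambda_j$. The analysis of Krylov subspace methods for $A$ leads to problems of the form

$$\mu=\min_{p\in\mathbb P_{m-1}}\ \max_{1\le j\le N}|y_j-w_j\,p(\lambda_j)|,\qquad w_j\neq0. \tag{1.1}$$

The choice $y_j=1$, $w_j=\lambda_j$ gives the worst-case relative GMRES residual norm at step $m$. The choice $y=e_1$, $w_j=1$ gives the quantity that controls the distance from an eigenvector to the Krylov subspace in Arnoldi's method.

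Bellalij, Saad and Sadok [4] studied these two cases through the concave function

$$F(\beta)=\min_{p\in\mathbb P_{m-1}}\sum_{j=1}^N\beta_j\,|y_j-w_j\,p(\lambda_j)|^2,\qquad \beta_j\ge0,\quad\sum_j\beta_j=1. \tag{1.2}$$

They identified its Karush-Kuhn-Tucker conditions with the characterization of best approximation, and obtained $\mu^2=\max_\beta F(\beta)$. For GMRES this equality goes back to Greenbaum and Gurvits [13] and to Joubert [17]; see [11] for a recent general treatment. Thus (1.1) is a least squares problem with unknown weights. The optimal weights depend on $y$, and for complex spectra the formulas in [4] contain unknown extremal points and unknown phases. Liesen and Tichý [23] give bounds in terms of subsets of $m+1$ eigenvalues, which must also be found.

Two questions remain. How well can one do with weights that do not depend on $y$? And how much work does it take to find nearly optimal weights and a nearly optimal polynomial?

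The first question concerns norms of projections onto polynomials. Kövari and Pommerenke [21] proved a logarithmic bound for the Faber projection on domains of bounded boundary rotation, and a power bound for general continua. For an arbitrary compact set, the best bound we know of is $\sqrt m$, which by the Kadec-Snobar theorem [18] holds for every $m$-dimensional space.

For the second question, the classical methods are Lawson's reweighting [22] and the complex Remez algorithm [27]. For general real regression problems at fixed accuracy, about $N^{1/3}$ reweighted least squares problems suffice [8], and this has been improved to about $m^{1/3}$ [15]. On a line or a circle each polynomial least squares problem is cheap, because the normal equations can be put in Hankel or Toeplitz form. General complex nodes have no such structure. Arnoldi orthogonalization then costs $O(Nm^2)$ operations [6], and sketching [3] leaves a dense problem of order $m$. When $m$ is proportional to $N$, we know of no earlier subquadratic bound that is independent of the nodes, even for one least squares problem.

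The purpose of this paper is to answer both questions for arbitrary complex nodes. We first prove that the entrywise modulus of a Krylov projector has norm $O(\ln(2m))$. This is a polynomial counterpart of the localization theorem of Schild, Rao and Srivastava [25] for electrical flows, with a different proof. It yields weights, independent of $y$, whose least squares polynomial is within a factor $O(\ln(2m))$ of optimal. No linear projection achieves a better order in general.

We next show that $O(\varepsilon^{-2}\ln^9N)$ least squares solves produce a polynomial and a vector $\beta$ that are optimal within a factor $1+\varepsilon$, for $1/N\le\varepsilon\le1$. Finally, we show that each solve can be done to sufficient accuracy in $N^{1+o(1)}$ operations. Both algorithms are randomized and work in exact arithmetic. The nodes are part of the input.

### 1.1. Overview.

Section 2 proves the localization theorem and applies it to uniform approximation. Section 3 builds a projector of small uniform norm from polylogarithmically many least squares operators. Section 4 gives the fast least squares solver. These results are combined in Section 5, which contains the main result and its application to GMRES and Arnoldi's method. Section 6 has concluding remarks.

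### 1.2. Preliminaries and notations.

We write $\mathbb P_{m-1}$ for the complex polynomials of degree less than $m$, and call the $\lambda_j$ nodes. For $0\le m\le N$ and a vector $w$ with nonzero entries, put

$$\mathcal K(w)=\mathcal K_m(\Lambda,w)=\{(w_jp(\lambda_j))_{j}:\ p\in\mathbb P_{m-1}\}.$$

This space has dimension $m$, and $\Pi$ denotes the orthogonal projector onto it. The word projector alone means an idempotent matrix, not necessarily Hermitian.

Products, quotients, square roots and inequalities of vectors are entrywise. We put $D_v=\mathrm{diag}(v)$, and $\mathbf 1$ is the vector of ones. Subscripts such as $v_I$ and $M_{IJ}$ select subvectors and submatrices, and $\preceq$ is the order of Hermitian matrices. The Euclidean and spectral norms are $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. For a matrix $M$ we set

$$|M|=(|M_{ij}|),\qquad \rho_i(M)=\sum_j|M_{ij}|,\qquad \|M\|_\infty=\max_i\rho_i(M).$$

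The letter $C$ and all constants implied by $O(\cdot)$ are absolute.

## 2. Localization of the Krylov projector.

### 2.1. Separated sets of nodes.

We want to bound the block of $\Pi$ that couples two sets of nodes separated by an annulus. The difficulty comes from the nodes inside the annulus, and the first lemma removes them. The identity behind it is the martingale property of conditioned determinantal kernels; see Lyons [24].

**LEMMA 2.1.** *Every principal submatrix $\Pi_{JJ}$ is a convex combination of orthogonal projectors onto Krylov subspaces with nodes $(\lambda_j)_{j\in J}$. The dimensions and weights of these subspaces may vary.*

*Proof.* By induction it suffices to remove one node, say $\lambda_N$. The cases $m=0$ and $m=N$ are trivial. Otherwise write

$$\Pi=\begin{pmatrix}B&x\\x^H&\tau\end{pmatrix}.$$

The vector $e_N$ lies neither in $\mathcal K(w)$ nor in its orthogonal complement, so $0<\tau<1$.

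The matrix $\Pi-\Pi e_Ne_N^H\Pi/\tau$ projects orthogonally onto the vectors of $\mathcal K(w)$ with last entry zero. Hence $\Pi_-=B-xx^H/\tau$ projects orthogonally onto the Krylov subspace of dimension $m-1$ with weights $w_j(\lambda_j-\lambda_N)$, $j<N$.

Put $\Pi_+=B+xx^H/(1-\tau)$. The same argument for $I-\Pi$ shows that $I-\Pi_+$ projects orthogonally onto $\{u:(u,0)\perp\mathcal K(w)\}$. Therefore $\Pi_+$ projects orthogonally onto the restriction of $\mathcal K(w)$ to the first $N-1$ nodes, which is again a Krylov subspace. Finally, $B=\tau\Pi_-+(1-\tau)\Pi_+$. □

When the annulus is empty we can use a commutator estimate, of the kind that bounds variances in orthogonal polynomial ensembles [5].

**LEMMA 2.2.** *Let $c\in\mathbb C$ and $r>0$. Suppose that $|\lambda_i-c|\le r$ for $i\in J_1$ and $|\lambda_j-c|\ge2r$ for $j\in J_2$. Then $\|\Pi_{J_1J_2}\|_F\le18$.*

*Proof.* By Lemma 2.1 and convexity of the norm, we may assume that $J_1\cup J_2$ contains all the nodes. An affine change of variable gives $c=0$ and $r=1$.

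Put $g(z)=1/(z-3/2)$ and $G=g(\Lambda)$, so that $\|G\|\le2$. For $p\in\mathbb P_{m-1}$, the function $gp-p(3/2)g$ belongs to $\mathbb P_{m-1}$. Thus $(I-\Pi)G\Pi$ has rank at most one, and its Frobenius norm is at most $2$.

Since $G$ is normal, $\|G\Pi\|_F=\|\Pi G\|_F$. Subtracting $\|\Pi G\Pi\|_F^2$ from the squares gives $\|\Pi G(I-\Pi)\|_F=\|(I-\Pi)G\Pi\|_F$. Consequently

$$\sum_{i,j}|g(\lambda_i)-g(\lambda_j)|^2\,|\Pi_{ij}|^2=\|G\Pi-\Pi G\|_F^2\le8.$$

For $i\in J_1$ and $j\in J_2$,

$$|g(\lambda_i)-g(\lambda_j)|\ge\frac{|\lambda_j|-1}{\frac52\left(|\lambda_j|+\frac32\right)}\ge\frac4{35}>\frac19 .$$

Each such pair occurs twice in the sum, so $2\|\Pi_{J_1J_2}\|_F^2\le8\cdot81$. □

### 2.2. The logarithmic bound.

To add up these blocks we cut the plane by circles of random radius, as in the pair decompositions of Abam and Har-Peled [1]. We balance the cuts by the diagonal of $\Pi$, which makes the bound independent of $N$.

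**THEOREM 2.3.** *There is an absolute constant $C_0$ such that, for all distinct complex nodes, all nonzero weights and $1\le m\le N$,*

$$\big\|\,|\Pi|\,\big\|\le L_m:=C_0\ln(2m).$$

*Proof.* The matrix $|\Pi|$ is symmetric and nonnegative, so it suffices to bound $v^T|\Pi|v$ for $v\ge0$. We first show that for every such $v$ and every $d>0$,

$$\sum_{d<|\lambda_i-\lambda_j|\le2d}|\Pi_{ij}|\,v_iv_j\le450\,\|v\|^2. \tag{2.1}$$

Tile the plane with half-open squares $Q$ of side $d/4$. Let $J_1(Q)$ index the nodes in $Q$. Let $J_2(Q)$ index the nodes whose distance from the center of $Q$ lies in $[d/2,3d]$. Every pair in (2.1) belongs to some $J_1(Q)\times J_2(Q)$, and each index belongs to at most $25^2$ of the sets $J_2(Q)$. By Lemma 2.2 with $r=d/4$, the sum is at most $18\sum_Q\|v_{J_1(Q)}\|\,\|v_{J_2(Q)}\|$. The Cauchy-Schwarz inequality gives (2.1).

For an index set $X$ put

$$t(X)=\sum_{j\in X}\Pi_{jj},\qquad S(X)=\sum_{i,j\in X}|\Pi_{ij}|\,v_iv_j .$$

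From $|\Pi_{ij}|^2\le\Pi_{ii}\Pi_{jj}$ we get

$$S(X)\le t(X)\,\|v_X\|^2. \tag{2.2}$$

We claim that if $t(X)>10$, then $X$ has a partition $X_1\cup X_2$ with

$$\max\{t(X_1),t(X_2)\}\le\tfrac9{10}\,t(X),\qquad S(X)\le S(X_1)+S(X_2)+8000\,\|v_X\|^2. \tag{2.3}$$

Give the node $\lambda_j$, $j\in X$, the mass $\Pi_{jj}$. Choose a closed disc of least radius with mass at least $t(X)/10$, and let $c$ and $r$ be its center and radius. Each node has mass at most one, so $r>0$. The square of side $4r$ centered at $c$ splits into nine squares of circumradius $2\sqrt2\,r/3<r$. Hence the disc of radius $2r$ about $c$ has mass less than $9t(X)/10$.

Choose $r'$ uniformly in $[r,2r]$. Let $X_1=\{j\in X:|\lambda_j-c|\le r'\}$ and $X_2=X\setminus X_1$. The first condition in (2.3) always holds. The difference $S(X)-S(X_1)-S(X_2)$ is the sum over the ordered pairs separated by this circle.

In a separated pair at distance greater than $8r$, one node is within $2r$ of $c$ and the other is farther than $4r$. By Lemma 2.2 these pairs contribute at most $18\|v_X\|^2$. Any pair is separated with probability at most $|\lambda_i-\lambda_j|/r$. Apply (2.1), with $v$ set to zero outside $X$, for $d=4r2^{-s}$, $s\ge0$. The expected contribution of the remaining pairs is at most

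$$450\sum_{s\ge0}8\cdot2^{-s}\,\|v_X\|^2=7200\,\|v_X\|^2 .$$

Some value of $r'$ therefore satisfies (2.3).

Start with the full index set, for which $t=m$, and split until every part has $t\le10$. This takes at most $\lceil\log_{10/9}m\rceil$ levels. The sets on one level are disjoint, so (2.2) and (2.3) give

$$v^T|\Pi|v\le\big(10+8000\lceil\log_{10/9}m\rceil\big)\|v\|^2. \qquad □$$

### 2.3. Application to uniform approximation.

For $\beta>0$, let $P_\beta y$ be the vector $x\in\mathcal K(w)$ that minimizes $\sum_j\beta_j|y_j-x_j|^2$. If $v=\sqrt\beta$ and $\Pi_v$ is the orthogonal projector onto $\mathcal K(vw)$, then $P_\beta=D_v^{-1}\Pi_vD_v$.

**THEOREM 2.4.** *Let $m\ge1$. The following assertions hold.*

1. *For any $N\ge m$ distinct nodes and nonzero weights there is a vector $\beta>0$ with $\|P_\beta\|_\infty\le2L_m$. For this $\beta$ and every $y$,*
$$\|y-P_\beta y\|_\infty\le(1+2L_m)\,\mu .$$
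2. *For every compact set $\Omega\subset\mathbb C$ with at least $m$ points, some discrete weighted least squares projection of $\mathcal C(\Omega)$ onto $\mathbb P_{m-1}$ has norm at most $4L_m$ in the uniform norm.*

*Proof.* The set $\{v:\ v\ge N^{-1/2}\mathbf 1,\ \|v\|\le2\}$ is compact and convex. By Theorem 2.3 the continuous map

$$v\longmapsto N^{-1/2}\mathbf 1+\frac1{2L_m}|\Pi_v|\,v$$

sends it into itself. At a Brouwer fixed point, $|\Pi_v|v\le2L_mv$. For $\beta=v^2$ this says $\|P_\beta\|_\infty\le2L_m$. The error bound follows because $I-P_\beta$ annihilates $\mathcal K(w)$.

For the second assertion, use equicontinuity of the unit ball of $\mathbb P_{m-1}$ to choose a finite set $X\subset\Omega$ with $\max_\Omega|p|\le2\max_X|p|$ for all $p\in\mathbb P_{m-1}$. Apply the first assertion on $X$ with $w=\mathbf 1$. □

In matrix terms, take $w=\mathbf 1$ and $b=U\sqrt\beta$. For every function $f$, the polynomial $p\in\mathbb P_{m-1}$ that minimizes $\|f(A)b-p(A)b\|$ for this one vector also minimizes $\|f(A)-p(A)\|$ within the factor $1+2L_m$.

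**REMARK 2.5.** The logarithm is necessary in both theorems. Take the $2m$-th roots of unity and $w=\mathbf 1$. Then $\Pi$ is circulant, and $|\Pi_{ij}|\ge1/(\pi d)$ when $d=|i-j|$ is odd. Hence

$$\big\|\,|\Pi|\,\big\|=\|\Pi\|_\infty\ge\frac{\ln(2m)}{2\pi}.$$

Averaging any projector $P$ onto $\mathcal K(w)$ over cyclic shifts gives a circulant projector with the same range, which must be $\Pi$. So $\|P\|_\infty\ge\|\Pi\|_\infty$.

## 3. Construction of a projector with small uniform norm.

The fixed point argument gives no algorithm. In this section we construct a projector whose uniform norm has the same order.

### 3.1. General context.

We count exact arithmetic operations, square roots, comparisons, and draws of uniform or standard normal variables. Put $\ell=\ln N$. We assume that $N$ exceeds an absolute constant. For smaller $N$, all projectors and row norms below are computed exactly by dense linear algebra.

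Matrices are stored as circuits of additions and multiplications by constants. The *cost* of a matrix is the size of its circuit, including inputs and outputs. By the transposition principle [7, Chap. 13], $M^T$ and $M^H$ have the same cost as $M$ up to a constant factor.

The following estimates are standard; the first is due to Indyk [14].

**LEMMA 3.1.** *Let $M$ have at most $N$ rows and columns, and let $0<\eta<1$. With failure probability at most $N^{-5}$:*

1. *$O(\ell)$ products with $M$ give numbers $\hat\rho_i(M)\in[\rho_i(M),2\rho_i(M)]$ for all $i$;*
2. *$O(\eta^{-2}\ell)$ products give all squared Euclidean row norms with relative error at most $\eta$.*

*Proof.* Let $x$ have independent real Cauchy entries, obtained as quotients of normal variables. Then $\mathrm{Re}(Mx)_i$ is Cauchy with scale $\sum_j|\mathrm{Re}\,M_{ij}|$, and similarly for the imaginary part. Medians of the moduli of $O(\ell)$ samples estimate both scales within ten percent. Add the two estimates and divide by $0.9$. For the second assertion, average $|(Mx)_i|^2$ over Gaussian vectors $x$ and use the $\chi^2$ tail bound. □

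Each random subroutine will fail with probability at most $N^{-5}$, given correct answers from the subroutines it calls. Fewer than $N^2$ calls are made in all. In the analysis we imagine that a failed answer is replaced by a correct one. This idealized computation agrees with the actual one with probability at least $1-N^{-3}$, so we may treat all estimates as valid, also when taking expectations.

A projector $P$ with range $\mathcal K(w)$ is *accurate* if $\|P-\Pi\|\le N^{-5}$. We call $R$ a *residual operator* for $\mathcal K(w)$ if $I-R$ is a projector with that range.

Put $L=L_m+2$. By Theorem 2.3, an accurate projector satisfies $\big\|\,|I-P|\,\big\|\le L$. For $\beta>0$, let $v=\sqrt\beta$, take an accurate projector $P$ onto $\mathcal K(vw)$, and set $R_\beta=D_v^{-1}(I-P)D_v$. This is a residual operator for $\mathcal K(w)$. Since $v_i\rho_i(R_\beta)=(|I-P|v)_i$, we have

$$\sum_i\beta_i\,\rho_i(R_\beta)^2\le L^2\sum_i\beta_i. \tag{3.1}$$

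### 3.2. Improving a residual operator.

Inequality (3.1) bounds the row sums on average, and multiplicative weights can turn an average bound into a uniform one. Goranci et al. [12] used this idea for electrical flows. It needs about $\sqrt N$ rounds, because single row sums can be large. We avoid this loss by discarding the large rows and correcting with an operator that is already known.

**LEMMA 3.2.** *Let $R$ be a residual operator for $\mathcal K(w)$ with $\|R\|_\infty\le\alpha$, where $\alpha\ge1$, and put $t=\lceil\alpha^2\ell\rceil$. One can construct a residual operator*

$$\bar R=\bar G+R(I-\bar G),\qquad\|\bar R\|_\infty\le30L,$$

*where $\bar G$ is the average of $t$ operators $R_\beta$, each with some rows set to zero. The construction uses $O(t\ell)$ products with $R$, $R^T$ and these operators.*

*Proof.* Let $\pi$ be a positive probability vector and put $c=|R|^T\pi$, so that $\sum_jc_j\le\alpha$. The $c_j$ are the row sums $\rho_j(R^TD_\pi)$, so Lemma 3.1 gives $\hat c$ with $c\le\hat c\le2c$. Set $\beta=\pi+\hat c/\alpha$ and $\rho_i=\rho_i(R_\beta)$. By (3.1),

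$$\sum_i\beta_i\rho_i^2\le3L^2 .$$

Let $J=\{i:\hat\rho_i(R_\beta)\le2\alpha L\}$. Then $\rho_i\le2\alpha L$ on $J$, and $\rho_i>\alpha L$ outside $J$. Let $G$ be $R_\beta$ with the rows outside $J$ set to zero, and put

$$R'=G+R(I-G)=G+R(R_\beta-G).$$

The two expressions agree because $R(I-R_\beta)=0$. The matrix $R'$ annihilates $\mathcal K(w)$, and $I-R'=(I-R)(I-G)$ has its range in $\mathcal K(w)$. So $R'$ is a residual operator.

The first expression gives

$$\|R'\|_\infty\le2\alpha L+\alpha(1+2\alpha L)\le5\alpha^2L .$$

The second gives

$$\sum_i\pi_i\rho_i(R')\le\sum_i\pi_i\rho_i+\sum_{i\notin J}c_i\rho_i\le\sqrt3\,L+\frac1L\sum_i\beta_i\rho_i^2\le5L .$$

Now start with $\omega=\mathbf 1$ and perform $t$ rounds. In each round, construct $R'$ for $\pi=\omega/\sum_i\omega_i$, compute $a_i=\hat\rho_i(R')$, and multiply $\omega_i$ by $1+a_i/W$, where $W=10\alpha^2L$.

We have $a_i\le W$ and $\sum_i\pi_ia_i\le10L$. Each round therefore multiplies $\sum_i\omega_i$ by at most $1+\alpha^{-2}$, and multiplies $\omega_i$ by at least $2^{a_i/W}$. For every $i$, the average of $a_i$ over the rounds is thus at most

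$$\frac W{t\ln2}\Big(\ell+\frac t{\alpha^2}\Big)\le\frac{20L}{\ln2}<30L .$$

Let $\bar R$ be the average of the operators $R'$. It is a residual operator of the stated form, and the bound follows from the triangle inequality. □

A product with $\bar R$ needs only one product with $R$. The costs therefore add when the lemma is used repeatedly.

**THEOREM 3.3.** *One can construct a residual operator $R$ for $\mathcal K(w)$ with $\|R\|_\infty\le30L$ from accurate projectors for $O(\ell^4)$ weight vectors. A product with $R$ or $R^H$ uses each of these projectors, or its adjoint, once. The construction uses $O(\ell^9)$ products with them or their adjoints, and $N\ell^{O(1)}$ further operations.*

*Proof.* Let $R_0=I-P$, where $P$ is an accurate projector onto $\mathcal K(w)$. Define

$$v^{(0)}=\mathbf 1,\qquad v^{(s+1)}_i=\frac{\hat\rho_i(R_0D_{v^{(s)}})}{4L}.$$

Then $|R_0|v^{(s)}\le4Lv^{(s+1)}$ and $\|v^{(s+1)}\|\le\|v^{(s)}\|/2$. For $t=\lceil\log_2N\rceil$ we have $v^{(t+1)}\le v^{(0)}$. Hence $v=v^{(0)}+\dots+v^{(t)}$ satisfies

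$$|R_0|v\le4Lv,\qquad 1\le v_i\le2\sqrt N .$$

So $D_v^{-1}R_0D_v$ is a residual operator for $\mathcal K(w/v)$ with uniform norm at most $4L$.

Suppose that $R$ is a residual operator for $\mathcal K(w/v)$ with $\|R\|_\infty\le30L$. Put $v'_i=\max(1,v_i/2)$ and $D=D_{v/v'}$. The diagonal of $D$ lies in $[1,2]$, so $DRD^{-1}$ is a residual operator for $\mathcal K(w/v')$ with uniform norm at most $60L$. Lemma 3.2 with $\alpha=60L$ restores the bound $30L$.

After $O(\ell)$ such stages we reach $v=\mathbf 1$. Each stage adds $O(L^2\ell)=O(\ell^3)$ projectors. There are $O(\ell^4)$ rounds in all, and each uses $O(\ell)$ products with operators that contain $O(\ell^4)$ projectors. □

## 4. Fast solution of the least squares problem.

We now construct accurate projectors. As in the recursive solvers for graph Laplacians [20], we precondition by a problem with slightly more than $m$ nodes. Polynomials then allow a second reduction: the orthogonal complement of that problem is, up to conjugation, a Krylov subspace of small dimension.

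Throughout this section, $N$ and $\ell$ refer to the original problem, and subproblems have at most $n\le N$ nodes. We use the fact that interpolation, multipoint evaluation and expansion of $\prod_j(z-\lambda_j)$ take $O(n\ell^2)$ operations on arbitrary distinct nodes [7, Chap. 3]. For fixed nodes, the first two are linear circuits.

### 4.1. Models.

A zero weight will mean that the node is omitted. Put $\|p\|_w^2=\sum_j|w_jp(\lambda_j)|^2$. We call $w'$ a *$\kappa$-model* of $w$ if $|w'_j|\le N|w_j|$ for all $j$ and

$$\kappa^{-1}\|p\|_w\le\|p\|_{w'}\le2\|p\|_w\qquad(p\in\mathbb P_{m-1}).$$

If $w'$ has at least $m$ nodes, define

$$\tau_j(w,w')=\max_{p\ne0}\frac{|w_jp(\lambda_j)|^2}{\|p\|_{w'}^2}.$$

In particular, $\tau_j(w,w)=\Pi_{jj}$.

**LEMMA 4.1.** *Let $P'$ be an accurate projector onto $\mathcal K(w')$ of cost $a$.*

1. *In $O(\ell(a+n\ell^2))$ operations one can compute numbers $u_j$ with $\tau_j(w,w')\le u_j\le4\tau_j(w,w')$.*
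2. *If $w'$ is a $\kappa$-model of $w$ with $1\le\kappa\le N$, one obtains an accurate projector onto $\mathcal K(w)$ of cost $O(\kappa\ell(a+n\ell^2))$.*

*Proof.* Interpolation at $m$ of the nodes, followed by evaluation, gives a matrix $Y$ that maps $(w'_jp(\lambda_j))$ to $(w_jp(\lambda_j))$. Put $Z=YP'$ and $H=ZZ^H$.

Let $\Pi'$ be the orthogonal projector onto $\mathcal K(w')$. The difference $\Delta=P'-\Pi'$ satisfies $\Delta=\Pi'\Delta(I-\Pi')$. Hence $P'P'^H=\Pi'+\Delta\Delta^H$, and

$$Y\Pi'Y^H\preceq H\preceq2\,Y\Pi'Y^H .$$

The diagonal entries of $Y\Pi'Y^H$ are the $\tau_j(w,w')$. The first assertion follows from Lemma 3.1 applied to $Z$.

Under the hypothesis of the second assertion, $H$ has range $\mathcal K(w)$ and its nonzero eigenvalues lie in $[1/4,2\kappa^2]$. Also, $P_0=ZD_{w'/w}$ is a projector onto $\mathcal K(w)$ with $\|I-P_0\|\le3N^2$. Take a scaled Chebyshev polynomial $q$ of degree $O(\kappa\ell)$ with $q(0)=1$ and $|q|\le N^{-8}$ on $[1/4,2\kappa^2]$. Define $P$ by

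$$I-P=q(H)(I-P_0).$$

Then $P$ fixes $\mathcal K(w)$ and has its range there. Moreover $\Pi-P=q(H)\Pi(I-P_0)$, which has norm at most $N^{-5}$. □

The next statement is the usual row sampling lemma [9]. It follows from the matrix Chernoff inequality [28], which covers complex matrices.

**LEMMA 4.2.** *Let $u_j\ge\tau_j(w,w)$. Keep node $j$ independently with probability $\pi_j=\min\{1,C\ell(u_j+1/N)\}$, and give it the weight $w_j/\sqrt{\pi_j}$. For a suitable absolute constant $C$, the result is a $2$-model of $w$ with probability at least $1-N^{-5}$.*

In the idealized computation a failed sample is replaced by $w$ itself. This changes the expected number of nodes by less than one.

### 4.2. Small dimension or codimension.

**LEMMA 4.3.** *Suppose that the dimension or the codimension of $\mathcal K(w)$ is at most $d$. An accurate projector onto $\mathcal K(w)$ can be obtained by constructing $O(\ell^2)$ accurate projectors on at most $C\ell^2d$ nodes each. If these have cost at most $a$, then the additional work and the cost of the result are at most $\ell^{O(1)}(a+n)$.*

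*Proof.* Suppose that there are exactly $n$ nodes. Put $\chi(z)=\prod_j(z-\lambda_j)$ and $w^\circ_j=1/(w_j\chi'(\lambda_j))$. Since $\sum_jp(\lambda_j)/\chi'(\lambda_j)=0$ for $\deg p\le n-2$,

$$\mathcal K_m(\Lambda,w)^\perp=\overline{\mathcal K_{n-m}(\Lambda,w^\circ)} .$$

This is the classical duality of generalized Reed-Solomon codes. If $P^\circ$ is accurate for $\mathcal K_{n-m}(\Lambda,w^\circ)$, then $I-(P^\circ)^T$ is accurate for $\mathcal K_m(\Lambda,w)$. We may therefore assume $1\le m\le d$.

We follow the uniform sampling argument of Cohen et al. [9]. Order the nodes at random, and let $w^{(t)}$ be the restriction of $w$ to the first $\min(2^tm,n)$ of them. The vector $w^{(0)}$ is its own model.

Given a $2$-model of $w^{(t)}$, construct an accurate projector for that model. Lemma 4.1 then gives, after scaling, numbers

$$x_j\le u_j\le Cx_j,\qquad x_j=\tau_j(w,w^{(t)}).$$

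On the nodes of $w^{(t+1)}$ we have $x_j\ge\tau_j(w^{(t+1)},w^{(t+1)})$. So Lemma 4.2 gives a $2$-model of $w^{(t+1)}$. Given the ordering, its expected size is $O\big(\ell+\ell\sum_j\min(1,x_j)\big)$, the sum being over the nodes of $w^{(t+1)}$.

The nodes of $w^{(t)}$ contribute $m$ to this sum. For a new node, $\min(1,x_j)\le2x_j/(1+x_j)$. The number $x_j/(1+x_j)$ is the diagonal entry at $j$ of the orthogonal projector for the first $2^tm$ nodes together with $j$. By symmetry its expectation is $m/(2^tm+1)$. There are at most $2^tm$ new nodes, so the sum has expectation at most $3m$.

The $O(\ell)$ models thus have expected total size $O(\ell^2m)$. We restart whenever a model exceeds twice this bound. Each attempt succeeds with probability at least $1/2$, so $O(\ell)$ attempts suffice. Lemma 4.1, applied to the last model, finishes the construction. □

### 4.3. Models of small codimension.

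Preconditioners with few more rows than columns exist for every matrix; see [16]. We need to compute one quickly. We use the trace potential of greedy row deletion [2] and deletion probabilities like those of reverse volume sampling [10]. Theorem 2.3 allows us to treat many rows at once.

Put $k=\lceil\exp\sqrt{\ell\ln\ell}\,\rceil$.

**LEMMA 4.4.** *Let $w$ have at most $n$ nodes, where $n\ge k^2$. Given an accurate projector onto $\mathcal K(w)$ of cost $a$, one can compute an $O(k\ell)$-model of $w$ with at most $m+n/k$ nodes in $k^2\ell^{O(1)}(a+n)$ operations.*

*Proof.* For a small absolute constant $c>0$, set

$$\theta=\frac c{k\ell},\qquad\eta=\frac1\ell,\qquad h=\frac{\eta\,\theta}{8L_N}.$$

Since $N$ is large, $\theta\ge1/N$. We maintain a set $T$, initially containing all the nodes. Let $\tilde w$ equal $w$ on $T$ and $\theta w$ elsewhere. The vector $\theta w$ is a $\theta^{-1}$-model of $\tilde w$, and $\mathcal K(\theta w)=\mathcal K(w)$. So Lemma 4.1 gives an accurate projector $P$ onto $\mathcal K(\tilde w)$ of cost $k\ell^{O(1)}(a+n)$. In this proof $\Pi$ is the orthogonal projector onto $\mathcal K(\tilde w)$. Put

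$$\sigma_j=1-\Pi_{jj},\qquad d=|T|-m\le\sum_{j\in T}\sigma_j .$$

*One round.* Estimate the squared row norms of $I-P$ with relative error $\eta/20$. These squared norms differ from the $\sigma_j$ by at most $3N^{-5}$. Let $s_j$ be the estimate if $j\in T$ and the estimate is at least $\theta$, and let $s_j=0$ otherwise. If $s_j>0$, then $|s_j-\sigma_j|\le\eta s_j/8$. If $j\in T$ and $s_j=0$, then $\sigma_j\le2\theta$. Hence

$$s_j\le2,\qquad\sum_js_j\ge(1-\eta)d-2\theta n. \tag{4.1}$$

Form a set $S_0$ by including each $j$ independently with probability $hs_j$. Estimate the row sums of $(I-P-D_s)_{S_0S_0}$, and let $S$ consist of those $j\in S_0$ whose estimate is at most $\eta s_j$. Remove $S$ from $T$.

Replacing $P$ by $\Pi$ changes each of these row sums by at most $N^{-4}\le\eta s_j/8$. Diagonal dominance therefore gives

$$(I-\Pi)_{SS}\succeq(1-2\eta)(D_s)_{SS}. \tag{4.2}$$

*Decrease of $d$.* If $j\in S_0\setminus S$, its row sum exceeds $\eta s_j/2$, and so

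$$\sum_{i\in S_0\setminus\{j\}}|\Pi_{ij}|>\frac{\eta s_j}4 .$$

By independence and Markov's inequality, $j$ lies in $S_0\setminus S$ with probability at most $8h^2\eta^{-1}\sum_i|\P i_{ij}|$. Theorem 2.3 gives $\sum_{i,j}|\Pi_{ij}|\le L_Nn$, so $\mathbb E|S_0\setminus S|\le h\theta n$. By (4.1), the value $d'$ after the round satisfies

$$\mathbb E\,d'\le\big(1-h(1-\eta)\big)d+3h\theta n. \tag{4.3}$$

*Growth of the potential.* Let the columns of $V$ be an orthonormal basis of $\mathcal K(w)$, and denote the rows of $V$ by $a_j^H$. Put

$$M=\sum_j|\tilde w_j/w_j|^2\,a_ja_j^H,\qquad\Phi=\operatorname{tr}M^{-1}.$$

Initially $\Phi=m$. If $V_S$ consists of the rows in $S$, then $\Pi_{SS}=V_SM^{-1}V_S^H$. After the round, $M'\succeq M-V_S^HV_S$. By (4.2) the right side is positive definite, with inverse

$$M^{-1}+M^{-1}V_S^H(I-\Pi_{SS})^{-1}V_SM^{-1}.$$

Therefore

$$\Phi'\le\Phi+\frac1{1-2\eta}\sum_{j\in S_0}\frac{a_j^HM^{-2}a_j}{s_j}.$$

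Since $\sum_{j\in T}a_ja_j^H\preceq M$, it follows that

$$\mathbb E\,\Phi'\le\Big(1+\frac h{1-2\eta}\Big)\Phi. \tag{4.4}$$

*Conclusion.* Perform $\lceil h^{-1}\ln(1/\theta)\rceil=k\ell^{O(1)}$ rounds. As $\theta^{-\eta}\le e$, inequalities (4.3) and (4.4) give

$$\mathbb E\,d\le C\theta n,\qquad\mathbb E\,\Phi\le Cn/\theta,$$

with $C$ independent of $c$. At the end we also have

$$\sum_{j\notin T}\Pi_{jj}=\theta^2\sum_{j\notin T}a_j^HM^{-1}a_j\le\theta^2\Phi .$$

Apply Lemma 4.2 to $\tilde w$, with $u_j=1$ on $T$ and with the estimates of Lemma 4.1 elsewhere. The result is a $2$-model of $\tilde w$, hence a $(2/\theta)$-model of $w$. Its number of nodes minus $m$ is nonnegative, and has expectation at most $C(\ell\theta n+\ell)$. This is at most $n/(2k)$ when $c$ is small and $N$ is large. The required size is thus reached with probability at least $1/2$, and $O(\ell)$ attempts suffice. Each round uses $\ell^{O(1)}$ products with $P$, which gives the operation count. □

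### 4.4. The recursion.

Write

$$\mathcal T(N)=N\exp\big(C\sqrt{\ln N\,\ln\ln N}\,\big)=N^{1+o(1)},$$

where $C$ is a sufficiently large absolute constant.

**THEOREM 4.5.** *For any $N\ge3$ distinct complex nodes, nonzero weights and $1\le m\le N$, an accurate projector onto $\mathcal K(w)$ of cost at most $\mathcal T(N)$ can be constructed in $\mathcal T(N)$ exact operations, with probability at least $1-N^{-3}$.*

*Proof.* Let $a(n)$ bound the cost of the projector, and $b(n)$ the work of its construction, for problems with at most $n$ nodes. For $n\le k^2$, dense linear algebra gives $a(n)=O(n^2)$ and $b(n)=O(n^3)$.

For larger $n$, start with $m$ nodes and add the others in at most $k$ batches of size at most $\lceil n/k\rceil$. We maintain an $O(k\ell)$-model, with at most $m+n/k$ nodes, of the part of $w$ seen so far.

Adding the next batch to the model, with its original weights, gives a model of the enlarged problem with the same factor. The codimension of this model is at most $3n/k$. Lemma 4.3 provides an accurate projector for it, and Lemma 4.1 provides one for the enlarged problem. Lemma 4.4, applied to the whole enlarged problem, then restores the bound on the size of the model. The factors $O(k\ell)$ do not accumulate, and the circuits from earlier batches are discarded. The projector obtained for the last batch is the one required.

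With $n'=C\ell^2n/k$, these steps give

$$a(n)\le k\ell^{O(1)}\big(n+a(n')\big),$$

$$b(n)\le k\ell^{O(1)}\,b(n')+k^4\ell^{O(1)}\big(n+a(n')\big).$$

After division by $n$, the coefficient of $a(n')/n'$ in the first inequality is $\ell^{O(1)}$. So is the coefficient of $b(n')/n'$ in the second. The recursion has depth $O(\ell/\ln k)$. Hence

$$a(N)+b(N)\le N\,k^{O(1)}\,\ell^{O(\ell/\ln k)}\le\mathcal T(N). \qquad □$$

Since $P-\Pi$ vanishes on $\mathcal K(w)$, we have $\|Py-\Pi y\|\le N^{-5}\|y-\Pi y\|$ for every $y$. The accuracy is relative to the least squares residual, however small that residual is.

## 5. Main result.

### 5.1. Descent and a dual certificate.

A projector of small uniform norm makes steepest descent in that norm effective, as in the maximum flow algorithms of [19, 26]. We give the argument for complex data, and extract the vector $\beta$ from it.

**LEMMA 5.1.** *Let $P$ be a projector onto $\mathcal K(w)$ with $\|P\|_\infty\le\alpha$ and $\|I-P\|_\infty\le\alpha$, where $\alpha\ge2$. Let $1/N\le\varepsilon\le1$. Using*

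$$O\big(\alpha^2\ell\,\varepsilon^{-1}(\ln\alpha+\varepsilon^{-1})\big)$$

*products with $P$ and $P^H$, and $O(N\ell)$ other operations per product, one can find $r\in y+\mathcal K(w)$ and a probability vector $\beta$ such that $\|r\|_\infty\le(1+\varepsilon)\sqrt{F(\beta)}$.*

*Proof.* Start with $r=(I-P)y$, so that $\|r\|_\infty\le\alpha\mu$. If $r=0$, any $\beta$ will do. Otherwise $\mu>0$. Let $q$ be the least power of two with $q\ge8\ell/\varepsilon$, and put $\nu=N^{1/q}\le1+\varepsilon/4$. For the current $r$, define

$$g_j=\frac{r_j|r_j|^{q-2}}{\|r\|_q^{q-1}},\qquad\gamma=\|P^Hg\|_1 .$$

Then $g^Hr=\|r\|_q$, and $\|g\|_1\le\nu$ by Hölder's inequality.

Suppose that $\gamma<1$. The vector $c=g-P^Hg$ is orthogonal to $\mathcal K(w)$ and satisfies

$$|c^Hr|\ge(1-\gamma)\|r\|_q,\qquad\|c\|_1\le\nu+\gamma .$$

Put $\beta_j=|c_j|/\|c\|_1$. For every $r'\in y+\mathcal K(w)$,

$$|c^Hr|=|c^Hr'|\le\|c\|_1\Big(\sum_j\beta_j|r'_j|^2\Big)^{1/2}.$$

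Consequently

$$\frac{1-\gamma}{\nu+\gamma}\,\|r\|_q\le\sqrt{F(\beta)}\le\mu. \tag{5.1}$$

We stop when $\gamma\le\varepsilon/4$. The conclusion then follows from (5.1), because $(1+\varepsilon/2)/(1-\varepsilon/4)\le1+\varepsilon$.

If $\gamma>\varepsilon/4$, we take a descent step. By Hölder's inequality, the second derivative of $t\mapsto\|r+tx\|_q^2$ is at most $2(q-1)\|x\|_q^2$. Hence

$$\|r+x\|_q^2\le\|r\|_q^2+2\|r\|_q\,\mathrm{Re}(g^Hx)+q\|x\|_q^2 .$$

With $\mathrm{sgn}(z)=z/|z|$ and $\mathrm{sgn}(0)=0$, choose

$$x=-\frac{\gamma\,\|r\|_q}{4q\alpha^2}\,P\,\mathrm{sgn}(P^Hg)\in\mathcal K(w).$$

We have $g^HP\,\mathrm{sgn}(P^Hg)=\gamma$ and $\|P\,\mathrm{sgn}(P^Hg)\|_q\le2\alpha$. Therefore

$$\|r+x\|_q^2\le\Big(1-\frac{\gamma^2}{4q\alpha^2}\Big)\|r\|_q^2 .$$

To count the steps, put $\xi=\ln\big(\|r\|_q/(\nu\mu)\big)$. Initially $\xi\le\ln\alpha$, and always $\xi\ge-\varepsilon/8$. Each step decreases $\xi$ by at least $\gamma^2/(8q\alpha^2)$. Moreover $\gamma\ge\tanh(\xi/2)$, by (5.1) if $\gamma<1$ and trivially otherwise.

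There are thus $O(q\alpha^2\ln\alpha)$ steps with $\xi\ge1$. For $\varepsilon\le s\le1$ there are $O(q\alpha^2/s)$ steps with $\xi\in[s,2s]$. Since $\gamma>\varepsilon/4$, there are $O(q\alpha^2/\varepsilon)$ steps with $\xi\le\varepsilon$. Summing over dyadic $s$ proves the bound. □

### 5.2. Statement and proof.

**THEOREM 5.2.** *Let $\lambda_1,\dots,\lambda_N$ be distinct complex numbers, with $N\ge3$. Let $w,y\in\mathbb C^N$ with all $w_j\ne0$, let $1\le m\le N$, and let $1/N\le\varepsilon\le1$. There is a randomized algorithm that, with probability at least $1-1/N$, computes $p\in\mathbb P_{m-1}$ and a probability vector $\beta$ such that*

$$\sqrt{F(\beta)}\ \le\ \mu\ \le\ \max_j|y_j-w_jp(\lambda_j)|\ \le\ (1+\varepsilon)\sqrt{F(\beta)}. \tag{5.2}$$

*It uses $O(\varepsilon^{-2}\ln^9N)$ products with accurate least squares projectors or their adjoints, for $O(\ln^4N)$ different weight vectors. The total number of exact operations is at most*

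$$\varepsilon^{-2}\,N\exp\big(C\sqrt{\ln N\,\ln\ln N}\,\big),$$

*where $C$ is an absolute constant.*

*Proof.* The first two inequalities in (5.2) hold for every $p$ and $\beta$. Construct $R$ by Theorem 3.3, obtaining each accurate projector from Theorem 4.5. Apply Lemma 5.1 with $P=I-R$ and $\alpha=31L=O(\ell)$. This takes $O(\varepsilon^{-2}\ell^4)$ products with $P$ and $P^H$, and each of them contains $O(\ell^4)$ accurate projectors. One interpolation recovers $p$ from $y-r$.

The total work is $\varepsilon^{-2}\ell^{O(1)}\mathcal T(N)$, which has the stated form. Randomness is used only to construct $R$. That construction takes $N^{1+o(1)}$ operations, so the failure estimate of Section 3.1 applies. □

### 5.3. Application to the GMRES and Arnoldi min-max problems.

Let $A=U\Lambda U^H$ be as in the Introduction, with its eigenvalues given.

*GMRES case.* Suppose that $A$ is nonsingular, and take $y=\mathbf 1$, $w_j=\lambda_j$. For the unit initial residual $r^{(0)}=U\sqrt\beta$ we have $F(\beta)=\|r^{(m)}\|^2$. Theorem 5.2 computes the eigenvector coordinates of $r^{(0)}$ and a polynomial $p$ such that

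$$\|I-Ap(A)\|\le(1+\varepsilon)\,\|r^{(m)}\| .$$

Thus $r^{(0)}$ is a worst-case initial residual, and $1-zp(z)$ is an optimal residual polynomial, each within the factor $1+\varepsilon$.

*Arnoldi's case.* Take $y=e_1$ and $w=\mathbf 1$. Let $u_1=Ue_1$, and let $\mathcal P_m$ be the orthogonal projector onto $\mathcal K_m(A,U\sqrt\beta)$. Then

$$F(\beta)=\beta_1\,\|(I-\mathcal P_m)u_1\|^2 .$$

Theorem 5.2 determines the constant $\eta_1^{(m)}$ of [4] within the factor $1+\varepsilon$. It also gives a nearly optimal polynomial and the coordinates of a nearly extremal starting vector.

## 6. Concluding remarks.

The duality in [4] attaches a least squares problem to each min-max problem. For polynomials in one complex variable we have shown that one least squares operator serves all data up to a sharp logarithmic factor. Polylogarithmically many such operators suffice to solve both sides of the duality to any fixed accuracy, in an almost linear number of exact operations. No assumption on the position of the distinct nodes is needed.

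The algorithm is a complexity result, and we do not propose it as a practical method. Its constants are large, and fast interpolation at arbitrary nodes is numerically unstable. We have not bounded its bit complexity. We also do not know whether the factor $\varepsilon^{-2}$ can be replaced by a power of $\ln(1/\varepsilon)$. The results of Section 2 do not depend on the model of computation.
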